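\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cf}{\operatorname{cf}}
\newcommand{\ci}{\operatorname{ci}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A VECTOR MAXIMAL PRINCIPLE OVER NON-ARCHIMEDEAN FIELDS]
{A VECTOR MAXIMAL PRINCIPLE\\ OVER NON-ARCHIMEDEAN FIELDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the ordered fields $F$ over which the vector maximal
principle of Goepfert, Tammer and Z\u{a}linescu, in Turinici's nonlinear
form, is valid for two classes of data on $F^n$. For sections that are
convex, bounded and closed along lines, it holds exactly when $F$ is
symmetrically complete in Shelah's sense. Over such fields, this class of
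sets is stable under linear images. We deduce strict separation, and
Ekeland's principle for every convex function on $F^n$ that is bounded
below and has an epigraph closed along lines. For complete metrics and
closed sections definable in an o-minimal structure, we find the exact
substitute for the Archimedean axiom. An o-minimal expansion of the real
field has a non-Archimedean elementary extension satisfying it if and only
if it is polynomially bounded.
\end{abstract}

\maketitle

\section{Introduction}

Let $F$ be an ordered field, $Y$ a vector space over $F$, and $K$ a convex
cone in $Y$. We write $y_1\le_K y_2$ when $y_2-y_1\in K$. Fix a map
$\Lambda:F_+\to K$ such that
\begin{itemize}
\item[(a01)] $\Lambda(0)=0$, $\Lambda$ is increasing and sub-additive
for $\le_K$, and $\Lambda(t)\notin -K$ for $t>0$.
\end{itemize}
Let $M$ be a nonempty set, $f:M\to Y$ a map, and $e:M\times M\to F_+$ a
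{\it semimetric} (symmetric, triangular, and zero on the diagonal).
These data define a quasi-order on $M$:
\begin{itemize}
\item[(a02)] $u\succeq v$ iff $\Lambda(e(u,v))\le_K f(u)-f(v)$.
\end{itemize}
The sets $S(u)=\{v\in M;\ u\succeq v\}$ are its {\it sections}. A family
is {\it ascending} when each term lies in the sections of the earlier
ones. An {\it upper bound} of the family is a point lying in the sections
of all its terms. The {\it maximal principle} is the assertion
\begin{itemize}
\item[(a03)] for each $u\in M$ there is $\bar u\in S(u)$ such that
$e(\bar u,v)=0$ for all $v\in S(\bar u)$.
\end{itemize}

Two instances should be kept in mind. In {\it Ekeland's case}, $Y=F$,
$K=F_+$, $\Lambda(t)=t$ and $e$ is a metric; then (a03) is the variational
principle of \cite{ekeland}. In the {\it product case}, $M$ is a subset
$A$ of $X\times Y$ for some metric space $X$, the map $f$ is the
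projection $P_Y$, and $e$ is the distance between first components. For
$F=\R$ and $\Lambda(t)=tk^0$, the product case is due to Goepfert, Tammer
and Z\u{a}linescu \cite{gtz}. Its nonlinear form was obtained by Turinici
\cite[Theorem 2]{turinici}.

\begin{theorem}\label{t1}
In the product case with $F=\R$, let $H\supseteq K$ be an Archimedean
convex cone with $\Lambda(\tau)-\Lambda(t)\notin-H$ for $\tau>t$. Suppose
that $P_Y(A)$ is bounded below modulo $H$, and that every ascending
$e$-Cauchy sequence has an upper bound. Then {\rm(a03)} holds.
\end{theorem}

The proof rests on the Archimedean axiom: infinitely many steps of a fixed
size exhaust any bound. When $H$ is not Archimedean,
\cite[Section 5]{turinici} recovers the conclusion on the part of $A$ where
a real gauge is finite. Later statements, due to Tammer and Z\u{a}linescu
\cite{tz}, Qiu \cite{qiu}, and Hamel and Z\u{a}linescu \cite{hz}, allow
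more general perturbations and weaker boundedness. Their distances remain
real, as do those in the approach through nests of balls of
F.-V.~Kuhlmann, K.~Kuhlmann and Paulsen \cite{kkp}.

We ask what happens when the axiom fails for the scalars themselves, so
that distances and tolerances may be infinitesimal. Data definable in an
elementary extension of a structure on $\R$ inherit the principle by
transfer. Beyond this we know of no positive result. In fact, the literal
analogue of Ekeland's theorem is false over every non-Archimedean field,
already for convex Lipschitz functions on $[0,1]$ (Section 6).

We answer the question for two classes of data on $F^n$. The relevant
fields are the {\it symmetrically complete} ones, introduced by Shelah
\cite{shelah} and studied by K.~Kuhlmann, F.-V.~Kuhlmann and Shelah
\cite{kks15}, who proved a contraction principle over them; see Section 2.
Section 3 shows that they support a theory of compact convex sets, once
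topological closedness is replaced by closedness along lines. In Section 4
we prove that the principle holds for all data with sections of this kind
exactly over these fields. We then derive its linear versions for convex
data, which need not be definable in any o-minimal structure. Section 5
treats complete metrics and definable sections, with no convexity. There
the principle is equivalent to two conditions on $F$. A non-Archimedean
elementary extension of an o-minimal structure on $\R$ can satisfy them
exactly when that structure is polynomially bounded. Section 6 shows the
limits of these results.

\section{Symmetrically complete fields}

{\bf (A)} A {\it cut} of a chain is a partition $(P,Q)$ into nonempty sets
with $P<Q$. Its {\it type} is the pair $(\cf P,\ci Q)$ formed by the
cofinality of $P$ and the coinitiality of $Q$; these equal $1$ when an
extreme element exists. A {\it gap} is a cut for which both are infinite.
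An {\it interval} of $F$ is a set $[a,b]$ with $a\le b$ in $F$. A
{\it nest} is a nonempty family of sets totally ordered by inclusion. The
field $F$ is {\it symmetrically complete} if
\begin{itemize}
\item[(b01)] every nest of intervals has a common point.
\end{itemize}
Equivalently, $F$ has no gap of type $(\mu,\mu)$. Indeed, a nest with empty
intersection contains a decreasing subfamily of regular length $\mu$ with
empty intersection, whose endpoints define such a gap. The converse is
clear. The only Archimedean example is $\R$, but every ordered field embeds
in a symmetrically complete one \cite{shelah}.

Under (b01), each $c>0$ has a square root. Take $z$ in all the intervals
$[x,c/x]$ with $x>0$ and $x^2\le c$. Both $z$ and $c/z$ are upper bounds of
these $x$, so both have square at least $c$. Hence $z^2=c$.
\smallskip

{\bf (B)} We shall need fields with very few types of gaps. Let $G$ be a
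totally ordered real vector space. Write $g\ll g'$ if $n|g|<|g'|$ for all
natural $n$. Let $J(G)$ be the chain of Archimedean classes of nonzero
elements, ordered by $\ll$. A {\it ball} is a set
$$B(a,g)=\{x;\ |x-a|\le n|g|\text{ for some natural }n\},\qquad g\ne0.$$
Two balls that meet are comparable. We call $G$ {\it spherically complete}
if every nest of balls has a common point. Hahn groups and Hahn fields with
real coefficients have this property.

Call a chain {\it skew} if, in the type of each cut, one entry is
$\omega_1$ and the other is at most $\omega$. The next lemma is a case of
the analysis of cuts in \cite{kks15}.

\begin{lemma}\label{l1}
Let $G$ be spherically complete, with $J(G)$ skew. Then every gap of $G$
has type $(\omega,\omega_1)$ or $(\omega_1,\omega)$. If also
$\ci J(G)=\omega_1$, then $G$ is skew.
\end{lemma}

\begin{proof}
Let $(P,Q)$ be a gap, and let $H$ be the convex subgroup $\{h;\ P+h=P\}$.
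Each $g>H$ has the form $q-p$ with $p\in P$, $q\in Q$. We claim that some
$a$ satisfies
$$a-g\in P,\quad a+g\in Q\qquad\text{for all }g>H.$$
The balls $B(p,q-p)$ meet pairwise, so they form a nest. If the classes of
the differences $q-p$ have no least element, any common point of these
balls will do. If $g_0=q-p$ lies in the least class, take
$a=p+\lambda g_0$, where $\lambda=\sup\{s\in\R;\ p+sg_0\in P\}$.

So $a+H$ is a final segment of $P$ or an initial segment of $Q$, and
$H\ne\{0\}$. The subgroup $H$ determines a cut $(J_1,J_2)$ of $J(G)$. Up to
order, the type of $(P,Q)$ is
$(\max(\omega,\cf J_1),\max(\omega,\ci J_2))$. This gives the first
assertion. The remaining cuts of $G$ have, up to order, the type
$(1,\max(\omega,\ci J(G)))$.
\end{proof}

\begin{proposition}\label{p1}
There is a totally ordered real vector space $\Gamma$ with the following
property. If $F\supseteq\R$ is a spherically complete ordered field with
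$J(F)\cong\Gamma$, then $\cf F=\omega_2$, and every gap of $F$ has type
$(\omega,\omega_1)$ or $(\omega_1,\omega)$. In particular, the Hahn field
$\R((t^\Gamma))$ is symmetrically complete and non-Archimedean.
\end{proposition}

\begin{proof}
We first build a skew chain. (Chains with prescribed gaps go back to
Hausdorff \cite{hausdorff}.) Let $L$ be the long line: two copies of
$\omega_1\times[0,1[$, one of them reversed, joined at their origins. Form
$L_0$ in the same way, but with $\omega_2\times[0,1[$ as the right half,
and then delete the points $(\alpha,0)$ with $\cf\alpha=\omega_1$. Every
cut of $L$ or $L_0$ has type $(1,\omega)$, $(\omega,1)$ or
$(\omega_1,\omega)$.

Let $I$ be the lexicographic product of $L_0$ and $\omega_1$ copies of
$L$. Then $\ci I=\omega_1$ and $\cf I=\omega_2$. For a sequence $s$ of
countable length, let $I_s$ be the set of its extensions in $I$. If $s$ is
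not empty, $I_s$ has cofinality and coinitiality $\omega_1$.

Given a cut of $I$, call $s$ {\it split} when $I_s$ meets both sides. The
split sequences form a chain; let $s$ be their union. There are three
cases.
\begin{itemize}
\item If $s$ has length $\omega_1$, it is the extreme point of one side.
The type is $(1,\omega_1)$ or $(\omega_1,1)$.
\item If $s$ is split, the cut is induced by a cut of the next factor. An
entry $1$ in the type of the latter becomes $\omega_1$. So the type is
$(\omega_1,\omega)$ or $(\omega,\omega_1)$.
\item Otherwise $s$ has countable limit length, and the cut is an edge of
$I_s$. The side containing $I_s$ contributes $\omega_1$. The other side
contributes $\omega$.
\end{itemize}
Thus $I$ is skew. Let $\Gamma$ be the Hahn group with real coefficients and
$J(\Gamma)=I$. By Lemma \ref{l1} it is skew, and $\cf\Gamma=\omega_2$. A
second application of Lemma \ref{l1}, to $F$, ends the proof.
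\end{proof}

\section{Linearly compact sets}

A convex subset $C$ of a vector space over $F$ is {\it linearly closed} if
\begin{itemize}
\item[(c01)] for each segment $[p,q]$, the set $C\cap[p,q]$ is empty or is
a segment $[p',q']$, possibly a single point.
\end{itemize}
This property passes to finite intersections, finite products and affine
preimages. A linearly closed convex subset of $F^n$ that is contained in a
cube is called {\it linearly compact}. For $F=\R$ these are the compact
convex sets. For $n=1$ they are the intervals and the empty set.

Condition (c01) looks at one line at a time. The point of this section is
that, under (b01), it is also preserved by linear images. (For separation
over general ordered fields, compare Robson \cite{robson}.)

\begin{proposition}\label{p2}
Let $F$ be symmetrically complete. Then:

{\bf i)} affine images of linearly compact sets are linearly compact;

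{\bf ii)} every nest of nonempty linearly compact subsets of $F^n$ has a
common point;

{\bf iii)} if $C,D\subseteq F^n$ are disjoint and linearly compact, there
are $p\in F^n$ and $\delta>0$ with $\langle p,x-y\rangle\ge\delta$ for all
$x\in C$, $y\in D$.
\end{proposition}

\begin{proof}
{\bf i)} We first show that the first coordinate attains its maximum on a
nonempty linearly compact set $C\subseteq F^2$. Translate $C$ so that
$0\in C$. Let $T$ be the set of positive first coordinates of points of
$C$; we may assume that $T\ne\emptyset$. For $t\in T$, the set of slopes
$$J_t=\{s\in F;\ (t,ts)\in C\}$$
is an interval. By convexity, $J_{t'}\subseteq J_t$ for $t<t'$. So (b01)
gives a slope $s$ that lies in every $J_t$. The line through $0$ with slope
$s$ meets $C$ in a segment, and this segment reaches every level $t\in T$.
Its right endpoint is the required maximizer. The minimum is treated in the
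same way.

Now let $C\subseteq F^n\times F$ be linearly compact, and let $\pi$ be the
projection onto $F^n$. For $p,q\in F^n$, the set
$$\{(t,s)\in[0,1]\times F;\ (p+t(q-p),s)\in C\}$$
is linearly compact. By the planar case, its first coordinates form an
interval or the empty set. Hence $\pi(C)$ satisfies (c01). For an arbitrary
affine map, project its graph over $C$, one coordinate at a time.

{\bf ii)} Use induction on $n$. By i), the first coordinates of the members
form a nest of intervals, which has a common point $c$. The slices of the
members by $x_1=c$ form a nest of nonempty linearly compact subsets of
$F^{n-1}$.

{\bf iii)} Assume both sets nonempty. By i), $E=C-D$ is linearly compact.
Since square roots exist, so are the balls $\{x;\ \langle x,x\rangle\le
c\}$. Apply ii) to those traces of these balls on $E$ that are nonempty.
This gives a point $p\in E$ minimizing $\langle p,p\rangle$, and $p\ne0$.
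For $z\in E$ and $0<t\le1$ we have
$2\langle p,z-p\rangle+t\langle z-p,z-p\rangle\ge0$. Hence
$\langle p,z\rangle\ge\langle p,p\rangle>0$.
\end{proof}

Linearly compact sets need not be definable in any o-minimal structure. To
see this, let $F$ be symmetrically complete and non-Archimedean. Define on
$[0,1/2]$
\begin{equation}\label{301}
h(u)=u^2/4\ \text{ if $u$ is infinitesimal},\qquad
h(u)=4u^2\ \text{ otherwise}.
\end{equation}
The function $h$ is convex. Indeed, a chord between infinitesimals has
infinitesimal slope. A chord from an infinitesimal to a non-infinitesimal
$q$ has slope infinitely close to $4q$. A chord between non-infinitesimals
$q,r$ has slope $4(q+r)$.

The epigraph of $h$ is linearly closed. Let $\ell$ be affine. The convex
set $J=\{u;\ h(u)\le\ell(u)\}$ is given on each piece by a quadratic
inequality. So it suffices to show that $J$ cannot end at the gap between
the two pieces. If $J$ contains all small non-infinitesimals, then
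$4u^2\le\ell(u)$ also holds at some infinitesimal $u\ge0$, which is thus in
$J$. If $J$ contains all large infinitesimals, then $u^2/4\le\ell(u)$ on
some $[u_0,u_1]\subseteq[0,1/2]$, where $u_0$ is infinitesimal and $u_1$ is
not. Then $\ell(u_1/32)\ge u_1^2/256=h(u_1/32)$, so $J$ contains a
non-infinitesimal.

Finally, the infinitesimals can be defined from $h$. So $h$ belongs to no
o-minimal structure on $F$.

\section{Main result (convex case)}

We return to the setting of Section 1. Our first result identifies the
fields over which convex sections suffice.

\begin{theorem}\label{t2}
For an ordered field $F$, the following are equivalent:

{\bf i)} $F$ is symmetrically complete;

{\bf ii)} {\rm(a03)} holds for all data such that $M\subseteq F^n$ for some
$n$ and every section is linearly compact;

{\bf iii)} {\rm(a03)} holds in Ekeland's case, with $e(u,v)=|u-v|$, for
every $f:[0,1]\to F_+$ whose sections are intervals.
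\end{theorem}

In ii), nothing is required of $Y$, $K$, $\Lambda$ and $e$ beyond the
assumptions of Section 1. The converse part uses the following fact.

\begin{lemma}\label{l2}
Suppose that {\rm(b01)} fails. Then there are decreasing intervals
$I_\alpha\subseteq[0,1]$, $\alpha<\mu$, with empty intersection, and
elements $c_\alpha\ge0$, such that
\begin{equation}\label{401}
c_\alpha-c_\beta\ge2l_\alpha\quad\text{for }\alpha<\beta<\mu,
\end{equation}
where $l_\alpha$ is the length of $I_\alpha$.
\end{lemma}

\begin{proof}
Take a gap $(P,Q)$ of type $(\mu,\mu)$; after an affine change it lies in
$[0,1]$. Let $I_\alpha=[a_\alpha,b_\alpha]\subseteq[0,1]$, where
$(a_\alpha)$ increases cofinally in $P$ and $(b_\alpha)$ decreases
coinitially in $Q$. Since $\mu$ is regular, we may pass to cofinal
subfamilies.

If the lengths become arbitrarily small, arrange that
$l_\beta\le l_\alpha/2$ for $\alpha<\beta$, and put $c_\alpha=4l_\alpha$.
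Otherwise, all lengths exceed some $\delta>0$, so $P+\delta\subseteq P$.
Arrange that $a_\beta\ge a_\alpha+\delta$ for $\alpha<\beta$, and put
$c_\alpha=2(1-a_\alpha)/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
i)$\Rightarrow$ii). We use the classical argument for compact sections
\cite{wallace}, with Proposition \ref{p2} in place of compactness. A nest
of sections has a common point $v$. By transitivity, $S(v)$ is contained in
each member of the nest. By Zorn's lemma, each $S(u)$ contains a minimal
section $S(\bar u)$. Therefore
\begin{equation}\label{402}
v\in S(\bar u)\ \Longrightarrow\ v\succeq\bar u.
\end{equation}
Adding the two inequalities (a02) gives $\Lambda(e(\bar u,v))\in-K$. By
(a01), $e(\bar u,v)=0$.

ii)$\Rightarrow$iii) is immediate.

iii)$\Rightarrow$i). Suppose that (b01) fails, and apply Lemma \ref{l2}.
For $u\in[0,1]$, let $\alpha(u)$ be the first index with
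$u\notin I_{\alpha(u)}$. Put
$$f(u)=c_{\alpha(u)}+\dist(u,I_{\alpha(u)}).$$
Fix $u$ and write $\alpha=\alpha(u)$. We compute $S(u)$.

If $\beta=\alpha(v)>\alpha$, that is, if $v\in I_\alpha$, then (\ref{401})
gives
$$f(v)+|u-v|\le(c_\beta+l_\alpha)+(\dist(u,I_\alpha)+l_\alpha)\le f(u).$$
So $v\in S(u)$. If $\alpha(v)<\alpha$, the same computation gives
$f(u)<f(v)$, so $v\notin S(u)$. If $\alpha(v)=\alpha$, then $v\in S(u)$
exactly when $v$ lies between $u$ and $I_\alpha$. Moreover, every point
between $u$ and $I_\alpha$, and outside $I_\alpha$, has index $\alpha$.

Thus $S(u)$ is the convex hull of $\{u\}\cup I_\alpha$. It is an interval
with more than one point, for every $u$. This contradicts iii).
\end{proof}

We now replace the hypothesis on sections by one on the data themselves.
Fix a norm $\|\cdot\|:F^n\to F_+$ with a linearly closed epigraph and a
bounded unit ball; the maximum norm and the Euclidean norm qualify. Take
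$\Lambda(t)=tk^0$, where $k^0\in K\setminus(-K)$.

\begin{theorem}\label{t3}
Let $F$ be symmetrically complete.

{\bf i)} Let $M\subseteq F^n$, and let $f:M\to Y$ have a convex, linearly
closed epigraph $\{(x,y)\in M\times Y;\ f(x)\le_K y\}$. Let $x_0\in M$ and
$r>0$ be such that no $x\in M$ satisfies $f(x)\le_K f(x_0)-rk^0$. Then
there is $\bar x\in M$ with
\begin{gather*}
f(\bar x)+\|\bar x-x_0\|k^0\le_K f(x_0),\\
f(x)+\|x-\bar x\|k^0\not\le_K f(\bar x)\quad\text{for all }x\in M\setminus\{\bar x\}.
\end{gather*}

{\bf ii)} Let $Y=F^m$, and let $K$ be pointed and linearly closed. Let
$A\subseteq F^n\times F^m$ be convex and linearly closed, with
$P_Y(A)\subseteq B+K$ for some bounded set $B$. Then, in the product case,
each $a_0\in A$ admits $\bar a\in S(a_0)$ with $S(\bar a)=\{\bar a\}$.
\end{theorem}

The space $Y$ in i) may have any dimension. For $Y=F$ and
$k^0=\varepsilon$, part i) is Ekeland's principle for convex functions that
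are bounded below and have a linearly closed epigraph. Here
$\varepsilon>0$ may be infinitesimal. The boundedness condition in ii) is
the quasi-boundedness used by Bao and Mordukhovich \cite{bm}.

\begin{proof}
{\bf i)} Let $u\in S(x_0)$. If $x\in S(u)$, then
$f(x)\le_K f(x_0)-\|x-u\|k^0$, so $\|x-u\|<r$. Hence $S(u)$ is the
projection of
$$\{(x,t)\in M\times F;\ \|x-u\|\le t\le r,\ f(x)\le_K f(u)-tk^0\}.$$
This set is linearly compact, and by Proposition \ref{p2} so is $S(u)$.
Apply Theorem \ref{t2} on $S(x_0)$.

{\bf ii)} Let $|\cdot|$ be the maximum norm of $F^m$. We claim that there
is $\delta>0$ with
\begin{equation}\label{403}
|p+q|\ge\delta|p|\qquad\text{for all }p,q\in K.
\end{equation}
We may assume $|p|=1$ and $|q|\le2$. For each face $Q$ of the unit cube,
the set $(K\cap Q)+\{q\in K;\ |q|\le2\}$ is linearly compact. It misses
$0$, because $K$ is pointed. Proposition \ref{p2} iii) bounds it away from
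$0$. There are finitely many faces, so (\ref{403}) follows.

For $a=(x,y)\in A$, the section $S(a)$ is the projection of the linearly
closed convex set
$$\{(x',y',t);\ (x',y')\in A,\ \|x-x'\|\le t,\ y-y'-tk^0\in K\}.$$
For a point of this set, write $y'=b+q$ with $b\in B$, $q\in K$. By
(\ref{403}),
$$|y-y'|\le|y-b|/\delta,\qquad t|k^0|\le|y-y'|/\delta.$$
So the set is bounded, and $S(a)$ is linearly compact. Since $K$ is
pointed, $\succeq$ is antisymmetric. The conclusion follows from
(\ref{402}).
\end{proof}

\section{A completion (definable case)}

In this section convexity and boundedness of the sections are dropped, and
completeness takes their place, as in Theorem \ref{t1}. Let $F$ carry an
o-minimal structure expanding the field \cite{dries}. Definability is meant
with parameters; semialgebraic sets over a real closed field are the basic
example.

Put $\kappa=\cf F$. A set of fewer than $\kappa$ positive elements has an
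upper bound and a positive lower bound. Cauchy sequences are accordingly
indexed by $\kappa$. Consider two conditions on the field:
\begin{itemize}
\item[(e01)] every nest of fewer than $\kappa$ intervals has a common
point;
\item[(e02)] there is no bounded family $(c_\alpha;\ \alpha<\kappa)$ with
$c_\alpha+1\le c_\beta$ for $\alpha<\beta$.
\end{itemize}
For $\kappa=\omega$, the first is automatic and the second is the
Archimedean axiom. For larger $\kappa$, conditions of the second kind were
studied by Keisler and Schmerl \cite{keisler-schmerl}. The conditions on
the data are:
\begin{itemize}
\item[(e03)] $M\subseteq F^n$ for some $n$, and every section is definable;
\item[(e04)] some linear map $\ell:Y\to F$ is nonnegative on $K$, positive
at $\Lambda(t)$ for all $t>0$, and bounded below on $f(M)$;
\item[(e05)] every ascending $e$-Cauchy sequence $(u_\alpha;\
\alpha<\kappa)$ has an upper bound.
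\end{itemize}
The maps $f$, $e$ and $\Lambda$ need not be definable, and the sections
need not belong to one definable family.

\begin{theorem}\label{t4}
The following are equivalent:

{\bf i)} $F$ satisfies {\rm(e01)} and {\rm(e02)};

{\bf ii)} {\rm(a03)} holds for all data satisfying {\rm(e03)--(e05)};

{\bf iii)} {\rm(a03)} holds in Ekeland's case whenever $M=F$, the metric
$e$ is complete, $f\ge0$, and the sections are definable and $e$-closed.
\end{theorem}

We first extend (e01) to definable sets, closed or not.

\begin{lemma}\label{l3}
Under {\rm(e01)}, every nest of fewer than $\kappa$ nonempty definable
subsets of $F^n$ has a common point.
\end{lemma}

\begin{proof}
Let $n=1$. Each member has finitely many convex components, with endpoints
in $F\cup\{\pm\infty\}$. An inverse limit of nonempty finite sets is
nonempty, so we can choose one component in each member and obtain a nest.
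Intersect these components with $[-R,R]$, where $R>0$ exceeds the absolute
values of all their finite endpoints. Take $\delta>0$ smaller than one
third of each positive distance between the resulting endpoints. Move every
endpoint that does not belong to its component inwards by $\delta$. This
gives a nest of intervals inside the given sets, and (e01) applies.

For $n>1$, apply this case to the first coordinates. Then apply the
inductive hypothesis to the fibres over a common value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
i)$\Rightarrow$ii). Let $(u_\alpha)$ be an ascending transfinite sequence,
and let $\varepsilon>0$. We claim that there are no indices $\alpha_i$,
$\beta_i$ $(i<\kappa)$ with
\begin{equation}\label{501}
\alpha_i<\beta_i\le\alpha_j\ \text{ for }i<j,\qquad
e(u_{\alpha_i},u_{\beta_i})\ge\varepsilon.
\end{equation}
Otherwise, by (e04), the elements
$c_i=-\ell(f(u_{\alpha_i}))/\ell(\Lambda(\varepsilon))$ would contradict
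(e02). Since $\kappa$ is regular, it follows that every ascending sequence
of length $\kappa$ is $e$-Cauchy.

Suppose that (a03) fails at $u$. We construct an ascending sequence
$(u_\alpha;\ \alpha<\kappa^+)$ in $S(u)$ with
$e(u_\alpha,u_{\alpha+1})>0$ for all $\alpha$. The failure of (a03)
provides the successor steps. At a limit stage, pass to a cofinal
subsequence of regular length. If this length is less than $\kappa$, Lemma
\ref{l3} gives an upper bound. If it equals $\kappa$, the subsequence is
$e$-Cauchy and (e05) gives one.

The positive elements of $F$ have a coinitial subset of size $\kappa$. So
$\kappa^+$ of the steps exceed one and the same $\varepsilon>0$. This
produces indices as in (\ref{501}), a contradiction.

ii)$\Rightarrow$iii). The limit of an ascending Cauchy sequence belongs to
the closed sections of all its terms. So (e05) holds.

iii)$\Rightarrow$i). Suppose that i) fails. We claim that there are
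decreasing nonempty definable sets $Z_\alpha\subseteq F$, $\alpha<\mu$,
with empty intersection, and a bounded family $(c_\alpha;\ \alpha<\mu)$
with $c_\alpha+1\le c_\beta$ for $\alpha<\beta$. If (e01) fails, take the
$Z_\alpha$ to be intervals, with $\mu<\kappa$. The $c_\alpha$ are then
constructed recursively, and are bounded because $\mu<\kappa$. If (e02)
fails, take $\mu=\kappa$, and let the $Z_\alpha$ be half-lines whose left
endpoints increase cofinally in $F$.

Give $F$ the discrete metric, which is complete and makes every set closed.
Let $c$ be an upper bound of the $c_\alpha$. Put $f(u)=c-c_{\alpha(u)}$,
where $\alpha(u)$ is the first index with $u\notin Z_{\alpha(u)}$. Then
$S(u)=\{u\}\cup Z_{\alpha(u)}$. Every section is definable and has more
than one point, contrary to iii).
\end{proof}

It remains to decide which classes of real functions can be carried over to
a non-Archimedean field of this kind. A structure on $\R$ is
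{\it polynomially bounded} if each definable function of one variable is
$O(x^N)$ at infinity for some $N$. Semialgebraic and globally subanalytic
sets are the standard examples.

\begin{theorem}\label{t5}
Let $\mathcal R$ be an o-minimal expansion of the real field. The
conditions of Theorem \ref{t4} hold in some non-Archimedean elementary
extension of $\mathcal R$ if and only if $\mathcal R$ is polynomially
bounded. In that case the extension can be chosen symmetrically complete
and of cofinality $\omega_2$. No smaller cofinality is possible.
\end{theorem}

We use three known results. The first is Miller's dichotomy
\cite{miller}: if $\mathcal R$ is not polynomially bounded, it defines the
exponential function.

For the other two, let $\mathcal R$ be polynomially bounded, and let
$E\subseteq\R$ be the field of exponents of its definable power functions.
For an elementary extension $F$, the chain $J(F)$ is the natural value
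group, and it is an ordered vector space over $E$. Let $F\langle a\rangle$
be the elementary extension generated by one further element. Then:
\begin{itemize}
\item[(e06)] $J(F\langle a\rangle)/J(F)$ has dimension at most one over $E$
(the Wilkie inequality \cite{dries-97});
\item[(e07)] if $J(F\langle a\rangle)\ne J(F)$, then the class of $a-c$
lies outside $J(F)$ for some $c\in F$ (the valuation property
\cite[Section 9]{dries-speissegger}).
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t5}]
{\it Sufficiency.} Let $\Gamma$ be as in Proposition \ref{p1}, and let
$(\gamma_i)$ be a basis of $\Gamma$ over $E$. We look for positive elements
$m_i$, in an elementary extension, such that the finite product
$\prod m_i^{\lambda_i}$ is infinite whenever $\sum\lambda_i\gamma_i>0$
$(\lambda_i\in E)$.

Consider finitely many such coefficient vectors $(\lambda_i)$. No real
convex combination of them vanishes, since $\Gamma$ is an ordered real
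vector space. So there are reals $u_i$ with $\sum\lambda_iu_i>0$ for each
of them. The choice $m_i=N^{u_i}$, with $N$ large, makes the corresponding
products as large as we please. By compactness the $m_i$ exist. By (e06),
the extension that they generate has value group $\Gamma$.

Ordered fields containing $\R$ and having value group $\Gamma$ are bounded
in cardinality, by Krull's classical estimate. Taking unions of chains, we
obtain an elementary extension $F$ with value group $\Gamma$ that has no
proper elementary extension with the same value group.

This field is spherically complete (compare Kaplan \cite{kaplan}). Indeed,
suppose that a nest of balls $B(a_i,g_i)$ has empty intersection. It has no
smallest member, so by compactness some elementary extension contains an
element $a$ with $|a-a_i|\le|g_i|$ for those $i$ in a subnest with empty
intersection, after recentring each ball inside a smaller one. Each $c\in
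F$ lies outside one of these balls. For that ball, $a-c$ has the same class
as $a_i-c$. In particular $a\notin F$, and by (e07) the value group of
$F\langle a\rangle$ is $\Gamma$. This contradicts the choice of $F$.

By Proposition \ref{p1}, $F$ is symmetrically complete and
$\kappa=\omega_2$. A family as in (e02) would define a cut whose lower side
has cofinality $\omega_2$. This cut is not a gap, so the family has a
supremum $s$. But $s-1$ is also an upper bound. Hence (e02) holds.

{\it Necessity.} Suppose that $\mathcal R$ is not polynomially bounded, and
that a non-Archimedean elementary extension $F$ satisfies (e01). Then $4^x$
is defined on $F$. We refute (e02) by adapting the argument of
F.-V.~Kuhlmann, S.~Kuhlmann and Shelah \cite{kks97} against exponentiation
in power series fields.

For a sequence $x=(x_n;\ n<\omega)$ in $F_+$, put
$$r_n(x)=4^{x_{n+1}}\ge1,\qquad J_n(x)=[x_n-2r_n(x),\,x_n-r_n(x)].$$
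If $y_n\in J_n(x)$ for all $n$, then $y_{n+1}\le x_{n+1}-1$. Hence
\begin{equation}\label{502}
r_n(y)\le r_n(x)/4\qquad\text{for all }n.
\end{equation}
We construct sequences $x^\nu$, $\nu<\kappa$, such that
\begin{equation}\label{503}
x_n^\nu\in J_n(x^\mu),\quad J_n(x^\nu)\subseteq J_n(x^\mu)
\qquad\text{for }\mu<\nu\text{ and all }n.
\end{equation}
Take $x_0^0$ positive and infinite, and put $x^0_{n+1}=\log_4(x_n^0/2)$.
All these terms are positive and infinite, and $J_n(x^0)=[0,x_n^0/2]$. So
all later terms will lie in $F_+$.

Given $x=x^\mu$, put $x_n^{\mu+1}=x_n-r_n(x)$. By (\ref{502}),
\begin{equation}\label{504}
J_n(x^{\mu+1})\subseteq[x_n-\tfrac32r_n(x),\,x_n-r_n(x)]\subseteq J_n(x).
\end{equation}
At a limit $\nu<\kappa$, use (e01) to choose $x_n^\nu$ in all the intervals
$J_n(x^\mu)$, $\mu<\nu$. Fix such a $\mu$ and write $x=x^\mu$. Then
$x_n^\nu\ge x_n-\frac32r_n(x)$ by (\ref{504}), and
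$2r_n(x^\nu)\le r_n(x)/2$ by (\ref{502}). So (\ref{503}) persists.

Now $0\le x_0^\nu\le x_0^\mu-1$ for $\mu<\nu<\kappa$. The family
$(-x_0^\nu)$ contradicts (e02).

{\it Cofinality.} Let $F$ be non-Archimedean and satisfy (e01) and (e02).
Then $\kappa\ne\omega$. Suppose that $\kappa=\omega_1$. By (e01), every
countable set of positive infinite elements has a positive infinite lower
bound. So we can construct a sequence of length $\omega_1$ of such
elements, each at least $1$ below all the earlier ones. This again
contradicts (e02).
\end{proof}

In particular, the principle of Theorem \ref{t4} fails over every hyperreal
field, already for semialgebraic sections. Such a field carries an
exponential, and (e01), (e02) concern the field alone.

\section{Further aspects}

We close with four examples that delimit the results of Sections 3 and 4.
\smallskip

{\bf (A)} {\it Topological closedness is not enough.} Let $F$ be any
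non-Archimedean field. On $[0,1]$, put $f(x)=-x$ for infinitesimal $x$, and
$f(x)=x+x^2$ otherwise. The chord comparison used for (\ref{301}) shows
that $f$ is convex. It is also Lipschitz and bounded. In Ekeland's case, an
infinitesimal $x$ has every larger infinitesimal in its section. Any other
$x$ has $x/2$ in its section. So (a03) fails.
\smallskip

{\bf (B)} {\it Theorem \ref{t3} does not extend to all nonlinear
$\Lambda$.} Let $F$ be symmetrically complete and non-Archimedean. Let
$g:[0,1]\to[0,1/2]$ be the inverse of (\ref{301}). Thus $g(x)=2\sqrt x$ for
infinitesimal $x$, and $g(x)=\sqrt x/2$ otherwise. The function $f=1-g$ is
convex. Its epigraph is linearly closed, by Proposition \ref{p2} applied to
$$\{(x,y,u);\ 0\le u\le1/2,\ h(u)\le x\le1,\ 1-u\le y\le R\},\qquad R>0.$$
So Theorem \ref{t3} applies to $f$ with every linear $\Lambda$.

Now take $\Lambda(t)=\sqrt t$. The section $S(0)$ consists of the
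infinitesimals in $[0,1]$. Each positive $x\in S(0)$ has $4x$ in its
section, since $2\sqrt x\ge\sqrt{3x}$. Hence (a03) fails. Over $\R$, a
continuous scalar $\Lambda$ of this kind only changes the metric. Over $F$,
the linear and nonlinear principles are different statements.
\smallskip

{\bf (C)} {\it The finite dimension of the domain cannot be dropped.} Let
$F$ be a field as in Proposition \ref{p1}. Let $X$ be the space of finitely
supported sequences $(x_j;\ j<\omega)$, with the maximum norm. This space
is complete. A Cauchy sequence converges in each coordinate, because $F$
has no gap of type $(\omega_2,\omega_2)$, and the convergence is uniform.
The limit has finite support, because countably many positive elements have
a positive lower bound.

Take $N$ positive and infinite, and put
$$M=\Big\{x\in X;\ x_j\ge0,\ \sum_jx_j=1\Big\},\qquad
f(x)=\sum_j(N-j)x_j.$$
The set $M$ is convex, bounded, closed and linearly closed. The functional
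$f$ is linear, continuous, and nonnegative on $M$. Shifting the coordinates
one place to the right moves each point of $M$ by a positive distance at
most $1$, and lowers $f$ by $1$. So (a03) fails.
\smallskip

{\bf (D)} {\it Proposition \ref{p2} {\rm i)} fails if $F$ has a gap of type
$(\omega,\omega)$.} This is the case for $\mathbb Q$, and for the fields of
Laurent, Puiseux and Levi-Civita series. Take intervals
$[0,1]=J_0\supset J_1\supset\cdots$ with empty intersection, each in the
interior of the preceding one. Choose decreasing $\eta_n\in\,]0,1[$ such
that all points within $\eta_n$ of $J_{n+1}$ lie in $J_n$. Put
$\delta_0=1$, $\delta_{n+1}=\eta_n\delta_n$, and
$$f(x)=\max_n\ \delta_n\dist(x,J_n),\qquad x\in[0,1].$$
Outside $J_n$, the term of index $n+1$ is at least $\delta_{n+2}$, so the
later terms can be ignored. On $J_n$ we have $f\le\delta_{n+1}$. Hence $f$
is convex, positive, and has no minimum.

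Let $\ell$ be affine, and put $J=\{x;\ f(x)\le\ell(x)\}$. If $J$ misses or
contains some $J_n$, its ends are determined by finitely many terms, so it
is empty or an interval. Suppose that $J$ meets every $J_n$. Then $\ell>0$
on some $J_n$. Pick $x\in J\cap J_n$ and $k\ge n$ with
$\ell(x)\ge\delta_k$. On $J_{n+1}$ we have
$\ell\ge\eta_n\ell(x)\ge\delta_{k+1}$, so $J$ contains $J_{k+1}$. Thus
$\{(x,y);\ f(x)\le y\le1\}$ is linearly compact, while its projection on
the second axis is not.
\smallskip

We have proved that symmetric completeness is necessary for Theorem
\ref{t2}, but not that it is necessary for Theorem \ref{t3}. It remains
open which fields, all of whose symmetric gaps have uncountable cofinality,
satisfy the latter statement.

\end{document}
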